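# The Price of Convex Regularization in Quickest Detection of Weak Sparse Changes in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether implicit regularization detects a change in a high-dimensional linear model faster than explicit convex regularization. We consider standard Gaussian designs and changes in a fixed number of the $p$ coefficients, of size $o(1)$ but at least $p^{-o(1)}$. Batches contain at least $\log p$ observations, the delay spans many batches, and the average run length $\gamma$ is polynomial in $p$. Among plug-in likelihood ratio rules with threshold $\log\gamma$, we determine the best first-order delay achievable by least squares with any convex penalty and any data-driven tuning. The Lasso attains it. It strictly exceeds the minimax delay, by a factor whose largest value is exactly $e/(e-1)$. A plug-in rule based on early-stopped gradient descent attains the minimax delay to first order.**

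## I. Introduction

Xu, Yu and Mei [1] monitor a sparse linear model by plugging an early-stopped gradient descent estimator into a CUSUM statistic. They offer this as an alternative to explicit penalties such as the Lasso, but do not compare the two. Their first-order optimality result requires $\log p\lesssim m\ll\log\gamma$, where $m$ is the batch size. The cost of locating the changed coefficients is then of lower order.

We study the case $\log\gamma\asymp\log p$, where this cost enters the leading term. Suppose that $s$ coefficients change by the same small amount, and let $I$ be the Kullback–Leibler information per batch. Write the delay as $x\cdot s\log p/I$. In the regime (2) below, implicit regularization attains the minimax value of $x$, namely
$$x=1+\frac{\log\gamma}{s\log p}.$$
The best convex plug-in rule with threshold $\log\gamma$ attains only the root $x>1$ of
$$x-\log x=1+\frac{\log\gamma}{s\log p}.$$
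The ratio of the two values reaches $e/(e-1)\approx1.582$. We also treat unequal coefficients. For estimators with the usual error rate, we show that the same factor survives any recalibration of the threshold as $s$ grows.

Plug-in detection rules were developed by Lorden and Pollak [2], and versions with shrinkage by Wang and Mei [3]. Cao et al. [4] bound their delay from above by the regret of the estimator. Our main result is a lower bound over all convex regularizers.

That convex penalties cause bias is well known. Bellec [5] proves prediction error lower bounds for seminorm penalties, including under data-driven tuning. Celentano and Montanari [6] prove an estimation lower bound for permutation-symmetric convex penalties, under a width condition, when the sample size is proportional to $p$. The delay problem needs a sharp bound at each of many sample sizes far below $p$. We prove such a bound along the entire regularization path, with no symmetry or width condition.

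Our analysis of gradient descent follows the coordinatewise approach of [7], [8], carried to the exact detection threshold. The minimax benchmark uses the standard change-of-measure argument of Lai [9], in the mixture form used by Chan [10].

Section II sets up the problem and Section III defines the detection rules. Section IV states the results, Section V evaluates the constants, and Section VI contains the proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

We observe independent batches
$$y_t=X_t\beta_t+\xi_t\in\mathbb R^m,\qquad t=1,2,\dots,\tag{1}$$
where all entries of $X_t\in\mathbb R^{m\times p}$ and $\xi_t$ are independent $N(0,1)$. Under $\mathsf P_\nu$, $\beta_t=0$ for $t\le\nu$ and $\beta_t=\beta^*$ afterwards. This is the model of [1], with the known noise level scaled to one.

Fix $s\ge1$, $\ell>0$, and nonzero numbers $\theta_1,\dots,\theta_s$ with $\max_i|\theta_i|=1$. Let $\mathcal B$ consist of the vectors whose nonzero entries are $a\theta_1,\dots,a\theta_s$, in arbitrary positions. For a stopping time $T\ge1$, put
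$$D(T)=\max_{\beta^*\in\mathcal B}\ \sup_{\nu\ge0}\mathsf E_\nu[T-\nu\mid T>\nu].$$
We include $\nu=0$, the case simulated in [1]. The false alarm constraint is $\mathsf E_\infty[T]\ge\gamma$.

We let $p\to\infty$, with $\gamma,m,a$ depending on $p$ so that
$$\frac{\log\gamma}{\log p}\to\ell,\qquad m\ge\log p,\qquad ma^2=o(\log p),\qquad \log\frac1a=o(\log p).\tag{2}$$
Thus $a\to0$, possibly very slowly. Our time unit and the universal threshold for $n$ observations are
$$N_0=\frac{2\log p}{ma^2},\qquad\lambda_n=\sqrt{\frac{2\log p}{n}},$$
with $\lambda_0=\infty$. Under (2), $N_0\to\infty$ and $mN_0=p^{o(1)}$. Unmarked norms are Euclidean.

### B. Review of Regularized Estimators

Let $(y,X)$ have $n$ rows. A *regularizer* is a lower semicontinuous function $f:\mathbb R^p\to(-\infty,\infty]$ whose sublevel sets $K_\tau=\{f\le\tau\}$ are convex. We call $b$ an *$f$-fit* if, for some $\tau\in\mathbb R$,

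- $b$ minimizes $\|y-Xb\|$ over $K_\tau$, and
- $y$ is not an interior point of $XK_\tau$.

The second condition is automatic when $y\ne Xb$. Taking $\tau=f(b)$ shows that every $f$-penalized least squares estimate with nonzero residual is an $f$-fit, whatever its tuning parameter. Examples include the Lasso, square-root Lasso, group Lasso, ridge, elastic net and SLOPE. Minimum-norm interpolators, for any norm, are also fits.

Our upper bounds use two estimators with a margin $\kappa\in(0,1/10]$. The first is the Lasso,
$$\arg\min_b\ \frac1{2n}\|y-Xb\|^2+(1+3\kappa)\lambda_n\|b\|_1.\tag{3}$$
The second is the gradient descent estimator of [1], [7], [8]. Fix any $\eta>0$, write $g(b)=X^\top(y-Xb)/n$, start from $u_0=v_0=\alpha\mathbf 1$, and iterate
$$b_k=u_k\circ u_k-v_k\circ v_k,\quad u_{k+1}=u_k\circ(\mathbf 1+\eta g(b_k)),\quad v_{k+1}=v_k\circ(\mathbf 1-\eta g(b_k)).$$
Here $\circ$ is the entrywise product. The output is $b_L$, where
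$$\alpha=p^{-2/\kappa},\qquad L=\left\lfloor\frac{\log(1/\alpha)}{(1+4\kappa)\eta\lambda_n}\right\rfloor.\tag{4}$$
Neither estimator uses $s$, $a$ or $\theta$.

## III. Plug-In Quickest Detection

### A. Monitoring Statistics

For $0\le k<t$, let $\hat\beta_{k,t}$ be a function of the data before time $t$. Define
$$Z_t(b)=\langle y_t,X_tb\rangle-\tfrac12\|X_tb\|^2,\qquad W_{k,t}=\sum_{r=k+1}^tZ_r(\hat\beta_{k,r}).$$
We call $T$ a *plug-in rule with threshold $A$* if
$$\sum_{k<T}e^{W_{k,T}}\ge e^A\quad\text{on }\{T<\infty\}.$$
This includes CUSUM and Shiryaev–Roberts rules, their window-limited versions, and the restart scheme of [1].

### B. Convex Rules

A plug-in rule is *convex* if each $\hat\beta_{k,t}$ is either zero or an $f$-fit to a block of consecutive past batches. Each block has a deterministic library of regularizers, of size uniformly $p^{o(1)}$. The rule may choose the block, the member $f$ of the library, and the level $\tau$ from the past data in any way.

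### C. Scan Rules

Given an estimator, compute $\hat\beta_{k,t}$ from batches $k+1,\dots,t-1$, with $\hat\beta_{k,k+1}=0$. The associated *scan rule* is
$$T=\inf\{t:\max_{k<t}W_{k,t}\ge A\}.$$
We write $T_{\rm Lasso}$ and $T_{\rm IR}$ for the scan rules built on (3) and (4), with $A=\log\gamma$. Our $T_{\rm IR}$ modifies the rule in [1]: it keeps all candidate change points, omits truncation, and uses a different initialization and iteration count.

## IV. Theoretical Properties

The false alarm guarantee is the usual one [1], [2].

**Lemma 4.1:** Every plug-in rule with threshold $A$ satisfies $\mathsf E_\infty[T]\ge e^A$.

The next theorem says that, to leading order, no point on a convex regularization path improves on soft thresholding at $\lambda_n$.

**Theorem 4.2:** Fix $s$ and $\varepsilon>0$. Let the sample size $n$, the nonzero values $\mu_1,\dots,\mu_s$, and the regularizer $f$ depend on $p$. Put $\varrho=\min\{\lambda_n,\max_i|\mu_i|\}$ and assume
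$$\log p\le n=p^{o(1)},\qquad\varrho\to0,\qquad\log(1/\varrho)=o(\log p).$$
Form $\beta^*$ by placing the $\mu_i$ at uniformly random distinct positions. Let $y=X\beta^*+\xi$, with independent standard Gaussian $X$ and $\xi$. There is $c=c(s,\varepsilon)>0$ such that, for large $p$, with probability at least $1-p^{-c}$ every $f$-fit $b$ satisfies
$$\|b-\beta^*\|^2\ge\sum_{i=1}^s\min\{\mu_i^2,\lambda_n^2\}-\varepsilon\varrho^2.$$

To state the delay bounds, put $\varphi(u)=(u-1-\log u)\mathbf 1\{u>1\}$ and
$$G_*(x)=\sum_{i=1}^s(x\theta_i^2-1)_+,\qquad G_c(x)=\sum_{i=1}^s\varphi(x\theta_i^2).$$
Let $x_*$ and $x_c$ be the unique solutions of $G_*(x_*)=\ell$ and $G_c(x_c)=\ell$.

**Theorem 4.3:** Assume (2).

(a) Every rule with $\mathsf E_\infty[T]\ge\gamma$ satisfies $\liminf D(T)/N_0\ge x_*$.

(b) Every convex plug-in rule with threshold $A\ge(1-o(1))\log\gamma$ satisfies $\liminf D(T)/N_0\ge x_c$.

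(c) There is $C=C(\theta,\ell)$ such that, for every sufficiently small fixed $\kappa$,
$$\limsup\frac{D(T_{\rm IR})}{N_0}\le x_*+C\kappa,\qquad\limsup\frac{D(T_{\rm Lasso})}{N_0}\le x_c+C\kappa.$$

Both lower bounds are therefore attained as $\kappa\downarrow0$.

**Corollary 4.4:** For all $s,\theta,\ell$,
$$1<\frac{x_c}{x_*}\le\frac e{e-1}.$$
Equality holds on the right when $\theta=(1,\dots,1)$ and $\ell=(e-2)s$.

Part (b) concerns the threshold supplied by Lemma 4.1, and a threshold calibrated by simulation may be smaller. For large $s$, calibration does not help an estimator that has the usual error rate on one-sparse vectors.

**Corollary 4.5:** Fix $B\ge1$, and assume (2) with $\theta=(1,\dots,1)$ and $\ell=(e-2)s$. Let $T$ be a convex scan rule with any threshold for which $\mathsf E_\infty[T]\ge\gamma$. Suppose that, for each fixed $x$, under $\mathsf P_0$ with $\beta^*=ae_j$, the event
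$$\|\hat\beta_{0,t}-\beta^*\|^2\le B\min\{a^2,\lambda_{m(t-1)}^2\}\quad\text{for all }t\le xN_0\tag{5}$$
has probability tending to one, uniformly in $j$. Then
$$\liminf_{p\to\infty}\frac{D(T)}{x_*N_0}\ge\frac e{e-1}-O\!\left(\frac{\log(2s)}s\right),$$
where the implied constant depends only on $B$. The Lasso (3) satisfies (5) with $B=4$.

Three remarks clarify the scope of these results.

1) Under (2), the known-parameter delay $\log\gamma/I$ used as the benchmark in [1] is asymptotic to $\ell N_0/\|\theta\|^2<x_*N_0$. No rule attains it. Implicit regularization attains the correct benchmark instead.

2) The regularizer in (b) may depend on $s$, $a$, $\theta$ and $\gamma$. Only the positions of the changed coefficients are hidden from it.

3) Part (b) does not cover nonconvex post-processing, such as hard thresholding or refitting, or penalties with freely data-dependent weights. We make no claim about the delay when $a$ stays fixed.

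## V. Numerical Results

Table I evaluates the limiting constants for $\theta=(1,\dots,1)$. The entries come from the formulas, not from simulation.

| $\log\gamma/(s\log p)$ | $x_*$ | $x_c$ | $x_c/x_*$ |
|---|---|---|---|
| 0.307 | 1.307 | 2 | 1.530 |
| 0.718 | 1.718 | $e$ | 1.582 |
| 2.391 | 3.391 | 5 | 1.475 |
| 6.697 | 7.697 | 10 | 1.299 |

TABLE I. Minimax delay and best convex plug-in delay, in units of $N_0$.

In the experiments of [1], $\log\gamma/(s\log p)$ lies between $0.28$ and $0.47$, although the change simulated there is not weak.

## VI. Technical Details

Throughout, $p$ is large and $c,C$ are positive constants. Our bounds of the form $p^{-c}$ hold along arbitrary admissible sequences, hence uniformly. They therefore survive union bounds over $p^{o(1)}$ events.

### A. Preliminaries

*Proof of Lemma 4.1:* Under $\mathsf P_\infty$, the process $\sum_{k<t}e^{W_{k,t}}-t$ is a mean-zero martingale. Hence $\mathsf E_\infty[T\wedge t]\ge e^A\mathsf P_\infty(T\le t)$. Let $t\to\infty$, noting that the claim is trivial if $\mathsf P_\infty(T=\infty)>0$. □

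Consider $n\ge\log p$ post-change observations. Let $\mathbf x_j$ be the columns of $X$, let $S$ be the support of $\beta^*$, and write $\lambda=\lambda_n\le\sqrt2$. Let $\mathcal E_\kappa$ be the event that
$$\max_{j,k}\left|\frac{\langle\mathbf x_j,\mathbf x_k\rangle}n-\mathbf 1\{j=k\}\right|\le C\lambda,\qquad\left|\frac{\|\xi\|}{\sqrt n}-1\right|\le\frac\kappa2,$$
$$\max_j|\langle\mathbf x_j,\xi\rangle|\le(1+\kappa)n\lambda,\qquad\max_{j\in S}|\langle\mathbf x_j,\xi\rangle|\le\kappa n\lambda,$$
where $C$ is a large absolute constant. Bernstein's inequality gives the first line, and Gaussian tail bounds conditional on $\xi$ give the second. Thus $\mathsf P(\mathcal E_\kappa)\ge1-p^{-c}$. On this event $\max_j\|\mathbf x_j\|\le C\sqrt n$.

Define the *gain* $\Gamma(b)=\|\beta^*\|^2-\|b-\beta^*\|^2$.

**Lemma 6.1:** Assume (2), fix $\varepsilon>0$, and let $N=O(N_0)$. Let $b_t$ be predictable vectors and $\Gamma_t$ deterministic numbers with $|\Gamma_t|\le Ca^2$. If $\Gamma(b_t)\le\Gamma_t$ for all $t$, then with $\mathsf P_0$-probability at least $1-p^{-c}$,
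$$\sum_{r=k+1}^tZ_r(b_r)\le\frac m2\sum_{r=k+1}^t\Gamma_r+\varepsilon\log p\quad\text{for all }k<t\le N.$$
If instead $\Gamma(b_t)\ge\Gamma_t$, the reverse inequality holds with $-\varepsilon\log p$.

*Proof:* Fix $|\vartheta|<1/4$. A Gaussian integral shows that the contribution of one row to $Z_t(b)$ has moment generating function $Q^{-1/2}$ at $\vartheta$, whenever
$$Q=(1-\vartheta\langle b,\beta^*\rangle)^2+\vartheta(1-\vartheta)\|b\|^2-\vartheta^2\|b\|^2\|\beta^*\|^2$$
is positive. Since $\|\beta^*\|\le1$ and $\|b\|^2\le4\|\beta^*\|^2-2\Gamma(b)$,
$$Q\ge1-\vartheta\Gamma(b)-2\vartheta^2\|b\|^2\ge1-(1-4\vartheta)\vartheta\Gamma(b)-8\vartheta^2\|\beta^*\|^2.$$
Thus $\vartheta\Gamma(b)\le\vartheta\Gamma_t$ implies
$$\log\mathsf E_0e^{\vartheta Z_t(b)}\le m\vartheta\Gamma_t/2+C\vartheta^2ma^2.$$
Iterate this bound and use $Nma^2=O(\log p)$. Each inequality in the lemma then fails with probability at most $p^{-|\vartheta|\varepsilon+C\vartheta^2}$. Choose a small $\vartheta$ of the appropriate sign and take a union bound over $k,t$. □

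Since $\lambda_{mt}^2=a^2N_0/t$, the sums we need are Riemann sums. For bounded piecewise continuous $\psi$,
$$\frac m2\sum_{t\le xN_0}a^2\psi(t/N_0)=\left(\int_0^x\psi(u)\,du+o(1)\right)\log p.\tag{6}$$
The same holds with $t-1$ in place of $t$.

Next, let $H$ be a nonempty compact convex set contained in the ball of radius $\rho\le1/8$ about zero. Let $M$ be a standard Gaussian matrix with $n$ rows, and define
$$\operatorname{sd}(v,H)=\max_{\|u\|=1}\min_{h\in H}\langle u,v-Mh\rangle,\qquad F_H(r)=\mathsf E\operatorname{sd}(re_1,H).$$
This is the signed distance from $v$ to $MH$. It does not increase when $H$ grows. Using a signed distance lets us treat estimators that interpolate the data.

**Lemma 6.2:** For fixed $v$, each one-sided deviation of $\operatorname{sd}(v,H)$ from $F_H(\|v\|)$ by $\Delta$ or more has probability at most $e^{-\Delta^2/(2\rho^2)}$. The function $F_H$ is 1-Lipschitz, and
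$$F_H(r')-F_H(r)\ge(r'-r)/2\qquad\text{for }r'\ge r\ge\sqrt n/2.$$

*Proof:* The signed distance is $\rho$-Lipschitz in $M$, and its law depends on $v$ only through $\|v\|$. Gaussian concentration gives the first claim. The signed distance is also convex and 1-Lipschitz in $v$, so $F_H$ has both properties.

Let $g,g'$ be standard Gaussian vectors and $g_0$ a standard Gaussian scalar, with $g,g',g_0,M$ independent. Put $w=\mathsf E\max_{h\in H}\langle g,h\rangle$. Taking $u=e_1$ gives $F_H(r)\ge r-w$. Gordon's comparison inequality [11] states that
$$\mathsf E\min_{\|u\|=1}\max_{h\in H}\{\langle u,Mh\rangle+g_0\|h\|\}\ge\mathsf E\min_{\|u\|=1}\max_{h\in H}\{\|h\|\langle g',u\rangle+\langle g,h\rangle\}.$$
The left side is at most $-F_H(0)+\rho$, and the right side is at least $w-\rho\sqrt n$. Therefore $F_H(r)-F_H(0)\ge r-2\rho\sqrt n\ge r/2$ for $r\ge\sqrt n/2$. Convexity completes the proof. □

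### B. Proof of Theorem 4.2

The idea is that $f$ cannot favor a typical position over almost all others. Some position that is no more expensive will have a large chance correlation with the residual. Unless the true coefficient has been shrunk, moving weight to that position improves the fit.

*Step 1: Reduction to one coordinate.* Fix $\delta\in(0,1)$ with $2s\delta\le\varepsilon$. Take one of the values, say $\mu$. We may assume $\mu>0$, since otherwise we replace $(X,\beta^*,f)$ by $(-X,-\beta^*,f(-\,\cdot))$. Condition on the positions of the other values, which form a set $S_0$. The position $i$ of $\mu$ is then uniform outside $S_0$. Call an $f$-fit $b$ *bad* if
$$\|b-\beta^*\|\le\sqrt s\,\varrho\qquad\text{and}\qquad b_i>(\mu-\lambda)_++\delta\varrho.$$

It suffices to exclude bad fits for each of the $s$ values. Indeed, $\min\{|\mu_k|,\lambda\}\le\varrho$ for every $k$, so a fit outside this ball satisfies the theorem. A fit inside the ball that is bad for no value has squared error at least
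$$\sum_k\big(\min\{|\mu_k|,\lambda\}-\delta\varrho\big)_+^2\ge\sum_k\min\{\mu_k^2,\lambda^2\}-2s\delta\varrho^2.$$

Let $b^0$ minimize $f$ over the ball, chosen as a function of $\beta^*$ alone. With probability at least $1-e^{-cn}$, we have $\|y-Xb^0\|\le2\sqrt n$. Every sublevel set that meets the ball contains $b^0$, so every bad fit then has residual norm at most $2\sqrt n$.

Let $\kappa$ be a sufficiently small absolute multiple of $\delta$, and put
$$\zeta=\sqrt{2\log p},\qquad h=\kappa\varrho,\qquad\Delta=\delta h\zeta/30.$$
Note that $\Delta/\varrho\to\infty$.

*Step 2: A deterministic comparison of positions.* A *type* is a tuple $(d,z,R_0,R)$ with the following properties:

- $d\in\mathbb R^p$ is supported on $S_0$, and $z\ge(\mu-\lambda)_++\delta\varrho$;
- the numbers $d_k-\beta_k^*$, $k\in S_0$, and $z-\mu$ are integer multiples of $\varrho/\sqrt n$, of magnitude at most $2\sqrt s\,\varrho$;
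- $R_0$ and $R$ are integer multiples of $\varrho$ in $[0,3\sqrt n]$.

There are $p^{o(1)}$ types, and the set of types does not depend on $i$.

Fix a type. For distinct $i,j\notin S_0$, put $J=S_0\cup\{i,j\}$ and
$$H_{ij}(\tau)=\left\{b_{J^c}:\ b\in K_\tau,\ \|(b-d-ze_i)_J\|_\infty\le\frac\varrho{\sqrt n},\ \|b_{J^c}\|\le\sqrt s\,\varrho\right\}.$$
These sets are compact, convex and increasing in $\tau$. Use the convention that $F$ and $\operatorname{sd}$ equal $+\infty$ for the empty set, and define
$$U_{ij}=\{\tau:F_{H_{ij}(\tau)}(R_0)\le R+2\Delta\}.$$
Each $U_{ij}$ is an upward closed subset of $\mathbb R$, so one of $U_{ij},U_{ji}$ contains the other. Call $j$ a *rival* of $i$ if $U_{ij}\subseteq U_{ji}$.

In every pair of positions, at least one is a rival of the other. If $E$ positions each have fewer than $p^{1-\kappa/2}$ rivals, counting pairs among them gives $E(E-1)/2\le Ep^{1-\kappa/2}$. Hence, except with probability $p^{-\kappa/2+o(1)}$, the true position $i$ has at least $p^{1-\kappa/2}$ rivals for every type. Fix such an $i$.

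*Step 3: Many rivals correlate with the residual.* Fix a type and put
$$v=y-X(d+ze_i),\qquad v_j=v+h(\mathbf x_i-\mathbf x_j).$$
Condition on $(\xi,X_S)$, which determines $v$. We need only consider the case
$$R_0-\varrho\le\|v\|\le R_0.\tag{7}$$
Call a rival $j$ *correlated* if $\langle\mathbf x_j,v\rangle\ge(1-\kappa)\zeta\|v\|$. These events are independent, each with probability $p^{-(1-\kappa)^2+o(1)}\ge p^{\kappa-1}$. The expected number $q$ of correlated rivals is therefore at least $p^{\kappa/2}$.

Call a rival $j$ *regular* if the following statements hold with $M=X_{J^c}$.

(i) For all $\tau\notin U_{ij}$, $\operatorname{sd}(v,H_{ij}(\tau))>R+\Delta-\varrho$.

(ii) If $\sqrt n/2\le\|v_j\|\le R_0-10\Delta$, then for all $\tau\in U_{ij}$,
$$\operatorname{sd}(v_j,H_{ij}(\tau))\le R-2\Delta,\qquad\operatorname{sd}(v_j,H_{ji}(\tau))\le R-2\Delta.$$

Condition also on $\mathbf x_j$, and apply Lemma 6.2 with $\rho=\sqrt s\,\varrho$. The mean in (i) exceeds $R+2\Delta-\varrho$, by (7). Both means in (ii) are at most $R-3\Delta$, by the slope bound and $U_{ij}\subseteq U_{ji}$. For each $\tau$, each of the three inequalities thus fails with probability at most $e^{-\Delta^2/(2s\varrho^2)}=p^{-c_1}$, where $c_1>0$ is constant.

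For each inequality, the failure events are nested as $\tau$ varies, so their union obeys the same bound. Hence $j$ is irregular with conditional probability at most $3p^{-c_1}$.

By Chebyshev's inequality, there are at least $q/2$ correlated rivals except with probability $4/q$. By Markov's inequality, at most $q/4$ of them are irregular except with probability $12p^{-c_1}$. A union bound now shows that, with probability at least $1-p^{-c}$, every type satisfying (7) has more than $sn$ regular correlated rivals.

*Step 4: Improving a bad fit.* Work on the events above and on $\mathcal E_\kappa$. Suppose that $b$ is a bad fit at level $\tau$. Obtain a type by rounding up, in turn, $b_{S_0}$, $b_i$, $\|v\|$ and $\|y-Xb\|$. This is possible because $|\|v\|/\sqrt n-1|\le\kappa$ on $\mathcal E_\kappa$.

At most $sn$ indices $j\notin S$ have $|b_j|>\varrho/\sqrt n$. We can therefore choose a regular correlated rival $j$ with $|b_j|\le\varrho/\sqrt n$. Then $b_{J^c}\in H_{ij}(\tau)$, and
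$$\operatorname{sd}(v,H_{ij}(\tau))\le\|v-X_{J^c}b_{J^c}\|\le R+C\varrho.$$
By (i), $\tau\in U_{ij}$.

We have $\mu-z\le\min\{\mu,\lambda\}-\delta\varrho\le(1-\delta)\lambda$. The event $\mathcal E_\kappa$ and the choice of $j$ give
$$\langle v,\mathbf x_i\rangle\le(1-\delta+2\kappa)n\lambda,\qquad\langle v,\mathbf x_j\rangle\ge(1-2\kappa)n\lambda.$$
Since $h\le\kappa\lambda$ and $\kappa/\delta$ is small,
$$\|v_j\|^2-\|v\|^2\le2hn\lambda(4\kappa-\delta)+Ch^2n\le-\delta hn\lambda.$$
Hence $\|v_j\|\le\|v\|-\delta h\zeta/3\le R_0-10\Delta$. Also $\|v_j\|\ge\|v\|-Ch\sqrt n\ge\sqrt n/2$. Thus (ii) applies.

Because $b$ is an $f$-fit, there is a unit vector $u$ such that
$$\langle u,y-Xb'\rangle\ge\|y-Xb\|\ge R-\varrho\qquad\text{for all }b'\in K_\tau.\tag{8}$$
If the residual is nonzero, take its direction. Otherwise take a supporting normal to $XK_\tau$ at $y$.

By (ii), there are $b^{(1)},b^{(2)}\in K_\tau$, satisfying the constraints in the definitions of $H_{ij}(\tau)$ and $H_{ji}(\tau)$ respectively, such that
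$$\langle u,v_j-X_{J^c}b^{(k)}_{J^c}\rangle\le R-2\Delta,\qquad k=1,2.$$
As $0<h<z$, the vector $b'=(1-h/z)b^{(1)}+(h/z)b^{(2)}$ lies in $K_\tau$. Its coordinates in $J$ are within $\varrho/\sqrt n$ of those of $d+(z-h)e_i+he_j$. Hence $\|y-X_Jb'_J-v_j\|\le C\varrho$, and
$$\langle u,y-Xb'\rangle\le R-2\Delta+C\varrho.$$
This contradicts (8), because $\Delta/\varrho\to\infty$. □

### C. Errors of the Two Estimators

**Lemma 6.3:** Assume (2), and let $m\le n=O(mN_0)$. On $\mathcal E_\kappa$, the Lasso solution $b$ of (3) vanishes outside $S$ and satisfies
$$|b_i-\beta_i^*|\le\min\{|\beta_i^*|,\lambda\}+10\kappa\min\{a,\lambda\},\qquad i\in S.\tag{9}$$
The gradient descent output satisfies, with $C=C(s)$,
$$\|b_L-\beta^*\|^2\le\sum_{i\in S}(\beta_i^*)^2\,\mathbf 1\{|\beta_i^*|<(1+10\kappa)\lambda\}+C\kappa a^2.\tag{10}$$

*Proof:* Here $\lambda\ge ca$. Since $a\to0$, on $\mathcal E_\kappa$ every $b$ with $\|b-\beta^*\|_1=O(a)$ satisfies
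$$|g_j(b)-(\beta_j^*-b_j)|\le\begin{cases}2\kappa\lambda,&j\in S,\\(1+2\kappa)\lambda,&j\notin S.\end{cases}\tag{11}$$

*Lasso.* We use the primal–dual witness argument [12]. If $\lambda\ge2a$, then $\|g(0)\|_\infty<(1+3\kappa)\lambda$. The solution is zero and (9) holds.

If $\lambda<2a$, let $b$ solve (3) restricted to $S$. Its optimality conditions and $X_S^\top X_S/n=I+o(1)$ give $\|b-\beta^*\|_1=O(a)$. By (11), the dual constraints outside $S$ hold strictly, so $b$ is the unique unrestricted solution. Moreover, $b_i$ is the soft thresholding of $b_i+g_i(b)$ at level $(1+3\kappa)\lambda$. By (11), its error is at most $\min\{|\beta_i^*|,\lambda\}+5\kappa\lambda$, which gives (9).

*Gradient descent.* Suppose that the $j$th gradient coordinate has magnitude at most $(1+3\kappa)\lambda$ at all steps before $k\le L$. Then
$$|b_{k,j}|\le\alpha^2e^{2\eta L(1+3\kappa)\lambda}\le\alpha^{2\kappa/(1+4\kappa)}\le p^{-2}.\tag{12}$$
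Conversely, (11) and (12) give the same gradient bound at step $k$ for $j\notin S$. If $\lambda\ge2a$, they give it for $j\in S$ as well. In that case induction yields $\|b_L\|_\infty\le p^{-2}$, and (10) follows.

Now let $\lambda<2a$, so that $\lambda\asymp a$. We maintain by induction (12) outside $S$, and
$$|b_{k,i}-\beta_i^*|\le a,\qquad0<u_{k,i}v_{k,i}\le\alpha^2\qquad(i\in S).$$
These bounds make (11) applicable. Fix $i\in S$, assume by symmetry that $\beta_i^*>0$, and drop the indices on $u,v,b,g$.

We have $g=O(a)$, and one step multiplies $uv$ by $1-\eta^2g^2\in(0,1]$. Also $|b|\le u^2+v^2\le|b|+2\alpha^2=O(a)$. The increment of $b$ is
$$\eta g\{2(u^2+v^2)+\eta gb\}.$$
It has the sign of $g$ and magnitude $O(a^2)\le2\kappa\lambda$. By (11), it points toward $\beta_i^*$ whenever $|b-\beta_i^*|>2\kappa\lambda$. Therefore
$$|b_{k+1,i}-\beta_i^*|\le\max\{|b_{k,i}-\beta_i^*|,\,4\kappa\lambda\}.\tag{13}$$
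This closes the induction, since $4\kappa\lambda\le a$.

It remains to show that the error falls to $4\kappa\lambda$ when $\beta_i^*\ge(1+10\kappa)\lambda$. Suppose it does not. The steps are too small to jump over the target interval, so $b<\beta_i^*-4\kappa\lambda$ and $g\ge2\kappa\lambda$ throughout.

While $u^2\le\kappa\lambda$, we have $g\ge(1+7\kappa)\lambda$, and each step multiplies $u$ by at least $e^{(1+6\kappa)\eta\lambda}$. Thus $u^2$ exceeds $\kappa\lambda$ within
$$L_1=\left\lceil\frac{\log(1/\alpha)}{(1+6\kappa)\eta\lambda}\right\rceil$$
steps. There remain $L-L_1\ge\log p/(\eta\lambda)$ steps, each multiplying $u$ by at least $1+2\eta\kappa\lambda$. At the end $u^2\ge\kappa\lambda p^{2\kappa}$, which contradicts $u^2=O(a)$. Together with (12) and (13), this proves (10). □

### D. Proof of Theorem 4.3

*Part (a).* Fix $0<x<x_*$, and put $N=\lfloor xN_0\rfloor$ and $n=mN$. There is a multiple $\nu$ of $N$ with $\mathsf P_\infty(T>\nu)>0$ and
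$$\mathsf P_\infty(T\le\nu+N\mid T>\nu)\le2N/\gamma.$$
Otherwise a geometric bound would give $\mathsf E_\infty[T]\le\gamma/2$.

Choose the positions of the entries of $\beta^*$ uniformly, and let $\bar{\mathsf P}_\nu$ be the resulting mixture. Stack batches $\nu+1,\dots,\nu+N$ as $(y,X)$, and put $w_j=\langle\mathbf x_j,y\rangle$. By the Gram matrix bound in $\mathcal E_\kappa$, their mixture likelihood ratio is
$$\Lambda=p^{o_P(1)}\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_{i=1}^s\frac1p\exp\!\left(a\theta_iw_{j_i}-\frac{na^2\theta_i^2}2\right).$$

Group the terms according to which $j_i$ lie in $S$ and which values they take there. The number of groups depends only on $s$.

A factor with $j_i=j\in S$ is at most $p^{-1}e^{w_j^2/(2n)}$, where $w_j=n\beta_j^*+o_P(na)$. Each $j\in S$ occurs at most once in a product. For $j\notin S$, the conditional law of $w_j$ given $(\beta^*,y)$ is $N(0,\|y\|^2)$. The sum of the $i$th factor over $j\notin S$ therefore has conditional mean at most
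$$\exp\{a^2\theta_i^2(\|y\|^2-n)/2\}=p^{o_P(1)}.$$
Markov's inequality gives $\Lambda\le p^{G_*(x)+o_P(1)}$.

Choose $\varepsilon>0$ with $G_*(x)+\varepsilon<\ell$. Since $\Lambda$ is independent of $\{T>\nu\}$, a change of measure gives
$$\bar{\mathsf P}_\nu(T\le\nu+N\mid T>\nu)\le p^{G_*(x)+\varepsilon}\,\frac{2N}\gamma+o(1)\to0.$$
Hence $D(T)\ge(1-o(1))N$. Let $x\uparrow x_*$.

*Part (b).* Fix $0<x<x_c$ and put $N=\lfloor xN_0\rfloor$. Take $\nu=0$ and choose the positions uniformly. Apply Theorem 4.2 to every block within the first $N$ batches and every regularizer in its library. With probability $1-o(1)$, for all $k<t\le N$,
$$\Gamma(\hat\beta_{k,t})\le\Gamma_t:=a^2\sum_i(\theta_i^2-N_0/t)_++\varepsilon a^2.$$
Here we used that a block available at time $t$ has at most $mt$ rows, and that $\Gamma(0)=0$.

Given $\beta^*$, replace by zero any estimate that violates this bound. The replacement is predictable, and with probability $1-o(1)$ it changes nothing. Apply Lemma 6.1 for each $k$. Since $\Gamma_t\ge0$ and $\int_0^x(\theta_i^2-1/u)_+\,du=\varphi(x\theta_i^2)$, equation (6) gives
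$$\max_{k<t\le N}W_{k,t}\le\big(G_c(x)+\varepsilon(x+1)+o(1)\big)\log p$$
with probability $1-o(1)$.

For small $\varepsilon$, the right side is below $A-\log N$, which forces $T>N$. Hence $D(T)\ge(1-o(1))N$. Let $x\uparrow x_c$.

*Part (c).* For a scan rule under $\mathsf P_\nu$, the variables $W_{\nu+jN,\nu+(j+1)N}$, $j\ge0$, are i.i.d. and independent of $\{T>\nu\}$. Consequently
$$D(T)\le\frac N{\min_{\beta^*\in\mathcal B}\mathsf P_0(W_{0,N}\ge A)}.\tag{14}$$

Take $N=\lfloor xN_0\rfloor$. With probability $1-o(1)$, uniformly over $\mathcal B$, Lemma 6.3 applies to all the estimates $\hat\beta_{0,t}$, $2\le t\le N$. Replace by $\beta^*$ any estimate that violates its error bound. The lower-tail part of Lemma 6.1 and (6) then give
$$\frac{W_{0,N}}{\log p}\ge\begin{cases}G_c(x)-C\kappa(1+x)-o_P(1)&\text{for the Lasso},\\G_*(x)-C\kappa(1+x)-o_P(1)&\text{for gradient descent}.\end{cases}$$
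For the second line we used
$$\int_0^x\theta_i^2\,\mathbf 1\{u\theta_i^2\ge(1+10\kappa)^2\}\,du=\big(x\theta_i^2-(1+10\kappa)^2\big)_+.$$

Both $G_c$ and $G_*$ are convex and vanish at zero. Thus $G_c(x)\ge\ell x/x_c$ for $x\ge x_c$, and likewise for $G_*$. For a large constant $C'$ and small $\kappa$, the choices $x=x_c+C'\kappa$ and $x=x_*+C'\kappa$ make the respective denominators in (14) tend to one. □

### E. Proofs of the Corollaries

*Proof of Corollary 4.4:* For $u>1$ we have $0<\log u\le u/e$. Hence, for $x>1$,
$$G_*\big((1-1/e)x\big)\le G_c(x)<G_*(x).$$
Evaluating at $x_c$ gives $(1-1/e)x_c\le x_*<x_c$. If $\theta=(1,\dots,1)$ and $\ell=(e-2)s$, then $x_*=e-1$ and $x_c=e$. □

*Proof of Corollary 4.5:* Fix $1<x<1+\ell$ and consider the one-sparse changes $ae_j$. By (5), Lemma 6.1 and (6), applied as in part (c),
$$W_{0,\lfloor xN_0\rfloor}\ge\big(x-B(1+\log x)-o_P(1)\big)\log p.$$

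Suppose that $\liminf A/\log p<x-B(1+\log x)$. Along a subsequence, (14) would then bound the worst one-sparse delay by $(x+o(1))N_0$. This contradicts Theorem 4.3(a) for one-sparse changes, whose constant is $1+\ell$. Letting $x\uparrow1+\ell$, we obtain
$$\liminf\frac A{\log p}\ge\ell':=1+\ell-B\big(1+\log(1+\ell)\big).$$

We may assume that $s$ is large in terms of $B$, so that $\ell'>0$. Apply Theorem 4.3(b) to the $s$-sparse changes, with $\ell'$ in place of $\ell$. It gives $\liminf D(T)/N_0\ge x'$, where
$$\varphi(x')=\frac{\ell'}s=\varphi(e)-O\!\left(\frac{\log(2s)}s\right).$$
Since $\varphi'(e)>0$ and $x_*=e-1$, the stated bound follows. Finally, (9) gives (5) for the Lasso with $B=(1+10\kappa)^2\le4$. □
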